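# Average treatment effect on the treated, without a positivity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When some propensity scores (PSs) are close to 1, weighting estimators of the average treatment effect on the treated (ATT) become unstable. The usual remedies require a threshold, replace the ATT by another estimand, or rely on an outcome model. We show that none of these is needed when the PS follows a logistic model. We construct nonnegative control weights that use neither outcomes nor a threshold and leave the treated group intact. For bounded outcomes, their mean absolute error is at most a constant times the sum of two terms. The first is the smallest error achievable with the PS known. The second is essentially the share of participants whose PS exceeds that of the $d\log N$ most extreme controls, where $d$ is the number of covariates and $N$ the sample size. The bound holds for every covariate distribution, coefficient vector and sample size. Both terms are unavoidable, the second up to logarithmic factors. We also obtain finite-sample confidence intervals and conditions for semiparametric efficiency. The main tool is a compression theorem: the labels of any logistic regression can be summarized in $O(d\log N)$ bits that determine the entire log-likelihood to a relative error of $N^{-2}$. We do not give an efficient algorithm for computing the weights.

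## 1 Introduction

Propensity score (PS) weighting allows an observational study to be designed before its outcomes are examined [1]. To estimate the average treatment effect on the treated (ATT), each control participant is weighted by the estimated odds of treatment. When positivity nearly fails, a few controls receive very large weights, and these are also the weights that are hardest to estimate.

The common responses are trimming and truncation at a chosen threshold [2,3]. Building on overlap weights [4], Liu, Li, Zhou and Matsouaka [5] asked for a weighting method that keeps every treated participant and requires no threshold. Their proposal, the overlap weighted ATT (OWATT), weights controls by the squared PS. It is stable, but it changes the estimand. In one of their simulation designs the treatment effect is 20 for everyone, while the OWATT is 16.871. This leaves open whether their requirements can be met for the ATT itself, and at what cost in precision.

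Other work keeps the original estimand under further assumptions. Khan and Tamer [6] showed that root-$N$ estimation can be impossible. Ma and Wang [7] developed inference when the PS has regularly varying tails and is known or has fixed dimension. Armstrong and Kolesár [8] and Dorn [9] rely on restrictions on, or accurate estimates of, the outcome regression. Orihara et al. [10] extrapolate from a family of weighted estimands. For a known PS, optimal rates are available from the off-policy evaluation literature [11,12].

Two papers are closest to ours in their treatment of an unknown PS. Su et al. [13] study a logistic PS with a growing number $d$ of covariates. They assume sub-Gaussian covariates, a well-conditioned information matrix and essentially strict overlap. Zeng et al. [14] study a single covariate with $d$ categories under strict overlap, and obtain the rate $N^{-1/2}+d/N$ up to a logarithmic factor.

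In this paper, we determine the optimal rate for the logistic model, up to logarithmic factors, with arbitrary covariates and any degree of overlap. We attain it by threshold-free weighting. Our starting point is Rosenbaum's proposal [15,16] to use the probability of treatment given the sufficient statistic of the PS model. With continuous covariates that statistic typically determines the whole assignment, so the proposal degenerates. Approximate sufficiency has been studied under regularity conditions [17,18]. We construct an approximately sufficient statistic that needs no such conditions and is short enough to preserve most of the randomness in the assignment.

Section 2 gives the setting and the benchmark. Section 3 presents the weights and their inference. Section 4 establishes optimality, Section 5 shows that maximum likelihood weights fall short, and Section 6 discusses limitations. All proofs are in the Appendix.

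## 2 Definitions and Notations

### 2.1 The ATT under a logistic propensity score

We observe $N\ge2$ independent copies of $(X,Z,Y)$. Here $X\in\mathbb R^d$ contains the covariates, including any intercept or derived terms, $Z\in\{0,1\}$ is the treatment, and $Y=Y(Z)$ is the observed potential outcome. Write
$$e(X)=P(Z=1\mid X),\qquad q(X)=1-e(X),\qquad w(X)=e(X)/q(X).$$
Also let $p=P(Z=1)$, $D_i=1-Z_i$ and $N_1=\sum_iZ_i$. The estimand is $\tau=\mathbb E\{Y(1)-Y(0)\mid Z=1\}$. We make three assumptions.

1. *Unconfoundedness:* $\mathbb E\{Y(0)\mid X,Z\}=m(X)$ does not depend on $Z$.
2. *Logistic PS:* $e(X)=\{1+\exp(-\beta'X)\}^{-1}$ for some unknown $\beta\in\mathbb R^d$.
3. *Bounded outcome:* $0\le Y\le1$.

**Remarks.** Nothing is assumed about the size of $\beta$ or the distribution of $X$. The covariates may be collinear or have no moments, the PS may come arbitrarily close to 0 and 1, and the maximum likelihood estimator (MLE) need not exist. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

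### 2.2 The benchmark set by trimming

For $s>0$ and a distribution $P$, define
$$\rho_s(P)=\inf_{0<\alpha\le1/2}\left[P(q<\alpha)+\left\{\frac{\mathbb E(w\mathbf 1\{q\ge\alpha\})}{N}\right\}^{1/2}+\frac{s}{N\alpha}\right].\tag{1}$$
Suppose the true PS were known and controls with $e>1-\alpha$ were trimmed. After division by $p$, the first two terms describe the worst-case bias and the sampling error. The third is the largest weight that $s$ retained controls can carry. Thus $\rho_1/p$ measures the error of trimming with the true PS and the best threshold. Theorem 4 shows that no estimator improves on its order.

For a nondecreasing function $F:(0,1/2]\to[0,1]$, also define
$$t_s(F)=\inf_{0<\alpha\le1/2}\left\{F(\alpha)+\frac{s}{N\alpha}\right\}.$$
With $F_P(\alpha)=P(q<\alpha)$, the quantity $t_s(F_P)$ is, informally, the share of participants whose PS exceeds that of the $s$-th most extreme control. Evaluating (1) at the larger of two thresholds gives
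$$\rho_s(P)\le\rho_1(P)+t_s(F_P).\tag{2}$$

## 3 Conditional Weights for the ATT

### 3.1 A short and nearly sufficient summary of the assignment

Fix $x_1,\dots,x_N\in\mathbb R^d$. For $z\in\{0,1\}^N$, put $v_i=(2z_i-1)x_i$. The negative log-likelihood is
$$\ell_z(\beta)=-\log P_\beta(Z=z)=\sum_{i}\log\{1+\exp(-\beta'v_i)\}.$$
Given $\varepsilon>0$, we define a statistic $T(z)$ in two steps.

*Step 1.* Let $g$ be the minimum-norm solution of the linear program
$$\text{maximize }\sum_i\min(g'v_i,2)\quad\text{subject to } g'v_i\ge-1\text{ for all }i.\tag{3}$$
The program is feasible and bounded, so a solution exists. For each $i$, record whether $g'x_i>1$, $g'x_i<-1$ or $|g'x_i|\le1$. Let $\mathcal U$ be the set of indices of the third kind.

*Step 2.* Among the bases of $\operatorname{span}\{x_i:i\in\mathcal U\}$ drawn from these vectors, let $\{x_b:b\in\mathcal B\}$ be the lexicographically first of maximal volume. This is a barycentric spanner [19]. By Cramer's rule, $x_i=\sum_{b\in\mathcal B}c_{ib}x_b$ with $|c_{ib}|\le1$ for all $i\in\mathcal U$. Record the integers
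$$\Big\lfloor 9N^2\varepsilon^{-1}\sum_{i\in\mathcal U}c_{ib}z_i\Big\rfloor,\qquad b\in\mathcal B.$$

The statistic $T(z)$ consists of the records from both steps. We call its level sets *cells*.

**Theorem 1.** *For any covariates and any $\varepsilon>0$, there are at most $\{(2N+1)(9N^3/\varepsilon+2)\}^d$ cells. If $z$ and $\tilde z$ lie in the same cell, then*
$$|\ell_{\tilde z}(\beta)-\ell_z(\beta)|\le\varepsilon\,\ell_z(\beta)\quad\text{for all }\beta\in\mathbb R^d.\tag{4}$$
*For $\varepsilon=1/(2N^2)$ there are at most $\exp(k)$ cells, where*
$$k=6d\log(2N).$$
*In that case, for every $\beta$, redrawing $Z$ uniformly from its cell changes its distribution by at most $2/N$ in total variation.*

*Proof.* See Appendix A.1.

From now on $\varepsilon=1/(2N^2)$. Given $T$, the study is then nearly a randomized experiment with a known design. For example, if $Y(0)$ is independent of $Z$ given $X$, every level-$\delta$ randomization test of no effect carried out within the observed cell has size at most $\delta+2/N$.

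### 3.2 The estimator

Let $\widehat e_i$ be the proportion of assignments in the observed cell that treat participant $i$. For a control participant $\widehat e_i<1$, because the observed assignment belongs to the cell. The *conditional weights* of the controls and the resulting estimator are
$$\widehat w_i=\frac{\widehat e_i}{1-\widehat e_i},\qquad
\widehat\tau=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_iD_i\widehat w_iY_i}{\sum_iD_i\widehat w_i},\tag{5}$$
where an average with zero total weight is set to $1/2$. This is the conventional weighting estimator with a different estimate of the PS, and no weight is trimmed or capped. When $X$ consists of stratum indicators, $\widehat e_i$ is the treated fraction in the stratum of participant $i$.

### 3.3 Inference

Let $r_i=1-\widehat e_i$. For $a\in[0,1]^N$, the sample counterpart of $N\rho_k$ is
$$R(a)=\inf_{0<\alpha\le1/2}\left[\#\{i:a_i<\alpha\}+\Big(\sum_{i:a_i\ge\alpha}\frac{1-a_i}{a_i}\Big)^{1/2}+\frac k\alpha\right].$$

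**Theorem 2.** *Under Assumptions 1–3, for all $N$, $d$ and $P$,*
$$\mathbb E|\widehat\tau-\tau|\le\frac{C\rho_k(P)}{p}\le\frac Cp\{\rho_1(P)+t_k(F_P)\}.\tag{6}$$
*Moreover, there is a universal $C_0$ such that, for every $\delta\in(0,1)$, the interval*
$$\left[\widehat\tau\pm\frac{C_0\{R(r)+N_1^{1/2}\}}{\delta N_1}\right]\cap[-1,1]$$
*covers $\tau$ with probability at least $1-\delta$ and has expected length at most $C\rho_k(P)/(\delta p)$. When $N_1=0$, the interval is $[-1,1]$.*

*Proof.* See Appendices A.2 and A.3.

We draw three conclusions.

1. The first term in (6) does not involve $d$. The cost of estimating the PS is additive, and it depends only on the upper tail of the PS distribution.
2. The interval is valid without a positivity condition, and its length adapts to the overlap actually present.
3. Consistency does not require Assumption 3. For a fixed distribution, it suffices that $\mathbb E(Z|Y|)$ and $\mathbb E(Dw|Y|)$ be finite (Appendix A.3).

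Liu et al. [5] recommend a rich PS model and leave efficiency for future work. For the ATT, conditional weights from such a model are efficient.

**Theorem 3.** *Let $(V,Z,Y)$ have a fixed distribution satisfying Assumptions 1 and 3 with covariates $V$. Let $\phi_1,\phi_2,\dots$ be square-integrable functions whose span is dense in $L^2(P_V)$ and contains $\operatorname{logit}e(V)$. Compute (5) with $X=(\phi_1(V),\dots,\phi_d(V))'$. Suppose that $P(q<\alpha)=O(\alpha^\gamma)$ for some $\gamma>1$, that $d\to\infty$, and that*
$$d\log N=o\big(N^{(\gamma-1)/(2\gamma)}\big).$$
*Then*
$$\widehat\tau-\tau=\frac1{Np}\sum_{i=1}^N\Big[Z_i\{Y_i-m(V_i)-\tau\}-D_iw(V_i)\{Y_i-m(V_i)\}\Big]+o_P(N^{-1/2}).$$

*Proof.* See Appendix A.4.

Hence $\widehat\tau$ is asymptotically normal and attains Hahn's nonparametric efficiency bound [20]. Unlike the sieve result of Hirano et al. [21], Theorem 3 requires the model to be eventually exact. In return, it needs no strict overlap, no smoothness of $m$ and no eigenvalue condition.

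## 4 Optimality

For $F$ as in Section 2.2, let $\mathcal P(d,F)$ contain all distributions with $d$ covariates that satisfy Assumptions 1–3, $p\ge1/4$ and $F_P\le F$. Let $\bar\rho$ be the supremum of $\rho_1(P)$ over this class. The infima below range over all estimators, including those that model the outcome.

**Theorem 4.** *(a) Fix any covariate distribution and any $\beta$, both known to the analyst. With the supremum taken over outcome distributions on $[0,1]$,*
$$\inf_{\tilde\tau}\sup\mathbb E|\tilde\tau-\tau|\ge c\min\{1,\rho_1(P)/p\}.$$
*(b) For every $F$ and $2\le d\le N/\log(2N)$,*
$$c\{\bar\rho+t_{d/\log(2d)}(F)\}\le\inf_{\tilde\tau}\sup_{\mathcal P(d,F)}\mathbb E|\tilde\tau-\tau|\le\sup_{\mathcal P(d,F)}\mathbb E|\widehat\tau-\tau|\le C\{\bar\rho+t_k(F)\}.$$

*Proof.* See Appendix A.5.

Part (a) adapts the lower bounds in [11,12], and part (b) uses moment matching as in [14,22]. The two sides of (b) differ by at most a factor $C\log^2(2N)$, which affects only the second term. The estimator does not use $F$, so it attains these bounds for all degrees of overlap at once.

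**Corollary 1.** *For $F(\alpha)=(2\alpha)^\gamma$ with fixed $\gamma>0$, the minimax risk in Theorem 4(b) is, up to logarithmic factors,*
$$N^{-1/2}+(d/N)^{\gamma/(1+\gamma)}.$$
*For $\gamma>1$, the root-$N$ rate is attained if $d\log N=O(N^{(\gamma-1)/(2\gamma)})$. It is unattainable if $d/\log(2d)$ is of larger order than $N^{(\gamma-1)/(2\gamma)}$.*

Overlap therefore limits the number of covariates for which one can adjust, even when the efficiency bound is finite. For $\gamma=2$ the limit is about $N^{1/4}$, and it approaches $N^{1/2}$ as $\gamma$ grows. Exceeding $N^{1/2}$, as the debiased estimator of Su et al. [13] does, requires assumptions beyond ours.

## 5 Comparison with Maximum Likelihood Weights

The bound (6) fails for conventional weights, even when no true weight is large.

**Proposition 1.** *Let $d$ be even and $N\ge Cd\log(2d)$. There is a distribution satisfying Assumptions 1–3, with $e\le3/4$, $p\ge1/4$ and no treatment effect, for which (5) computed from maximum likelihood PSs has mean absolute error at least $c(d/N)^{1/2}$. The same holds after trimming or truncating the controls at $1-\alpha$, for any $\alpha\le1/4$.*

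*Proof.* See Appendix A.6.

For this distribution, conditional weights have error $O(N^{-1/2}+d\log N/N)$. They improve on maximum likelihood by a factor of order $\sqrt d$ whenever $d\le N^{1/2}/\log N$.

## 6 Discussion

Under a logistic PS, lack of positivity limits how precisely the ATT can be estimated, but it does not force a choice of threshold or a change of estimand. A single set of weights, determined before outcomes are seen, is nearly minimax for every degree of overlap.

The results have limitations. First, we do not give an efficient algorithm for the cell proportions $\widehat e_i$, which can in principle be found by enumeration. For integer covariates bounded by $K$, the proofs also apply to the exact statistic $\sum_iZ_iX_i$, with $k=d\log(2NK+1)$. Dynamic programming then takes time polynomial in $NK$ for fixed $d$. Whether (6) can be attained in time polynomial in both $N$ and $d$ remains open.

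Second, a logarithmic gap remains in Theorem 4(b), and the finite-sample interval is conservative. Third, our risk bounds concern absolute error and do not control the squared error of uncapped weights. Finally, the construction relies on a correctly specified logit link. We do not know whether other links admit comparable weights.

## A Appendix: Technical Proofs

### A.1 Proof of Theorem 1

*Counting the cells.* The sets $\{x:g'x>1\}$ cannot shatter $d+1$ points. Indeed, such points satisfy a nontrivial relation $\sum_i a_ix_i=0$ with $\sum_i a_i\ge0$. Selecting exactly those with $a_i>0$ would give $0=\sum_i a_ig'x_i>\sum_i a_i\ge0$.

Sauer's lemma, applied to the $2N$ points $\pm x_i$, therefore bounds the number of records in Step 1 by $(2N+1)^d$. This record determines $\mathcal U$, $\mathcal B$ and the $c_{ib}$. Each sum $\sum_{i\in\mathcal U} c_{ib}z_i$ ranges over an interval of length at most $N$. So each of the at most $d$ integers in Step 2 takes at most $9N^3/\varepsilon+2$ values. For $\varepsilon=1/(2N^2)$, we have $(2N+1)(18N^5+2)\le(2N)^6$.

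*The linear predictor on $\mathcal U$.* We claim that
$$|\beta'x_i|\le9N\ell_z(\beta)\qquad\text{for all }i\in\mathcal U,\ \beta\in\mathbb R^d.\tag{7}$$
Put $b=\beta/\ell_z(\beta)$. Since $\log\{1+\exp(-t)\}\ge-t$, we have $b'v_j\ge-1$ for all $j$. It remains to rule out $b'v_i>9N$ for some $i\in\mathcal U$.

In that case, let $\eta=1/(3N)$ and $\tilde g=(1-\eta)g+\eta b$, which is feasible in (3). For every $j$,
$$\tilde g'v_j\ge(1-\eta)\min(g'v_j,2)-\eta\ge\min(g'v_j,2)-1/N.$$
Thus no term of the objective falls by more than $1/N$. But $\tilde g'v_i\ge-1+3=2$ while $g'v_i\le1$, so the $i$-th term rises by at least 1. The objective increases by at least $1-(N-1)/N>0$, a contradiction.

*Proof of (4).* For $i\notin\mathcal U$, feasibility forces $g'v_i>1$, so $z_i=\mathbf 1\{g'x_i>1\}$. Two assignments in the same cell therefore agree outside $\mathcal U$. By Step 2 and (7),
$$|\ell_{\tilde z}(\beta)-\ell_z(\beta)|=\Big|\sum_{b\in\mathcal B}\beta'x_b\sum_{i\in\mathcal U}c_{ib}(z_i-\tilde z_i)\Big|\le|\mathcal B|\cdot9N\ell_z(\beta)\cdot\frac{\varepsilon}{9N^2}\le\varepsilon\ell_z(\beta).$$

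*Near uniformity.* Fix $\beta$ and take $\varepsilon=1/(2N^2)$. Call a cell *regular* if it contains an assignment of probability at least $4^{-N}$. Let $\mathcal R$ be the event that the observed cell is regular. Then $P_\beta(\mathcal R^c)\le2^{-N}$.

The most probable assignment of a regular cell $\mathcal C$ has $\ell_z(\beta)\le2N$. By (4), the probabilities within $\mathcal C$ differ by a factor of at most $\exp(1/N)$. Writing $Q$ for the uniform distribution on $\mathcal C$,
$$\exp(-1/N)\,Q\le P_\beta(\cdot\mid\mathcal C)\le\exp(1/N)\,Q.\tag{8}$$
The total variation distance in the theorem is thus at most $1/N+2^{-N}\le2/N$. ∎

### A.2 The imbalance left by the conditional weights

Here the covariates are fixed, and $e_i,q_i,w_i$ are the true values. For $u\in\mathbb R^N$, define
$$G(u)=\sum_iD_i\widehat w_iu_i-\sum_iZ_iu_i=\sum_i(D_i/r_i-1)u_i,$$
with $D_i/r_i=0$ when $D_i=0$. For $\alpha\in(0,1/2]$, let $I=\{i:q_i\ge\alpha\}$ and $n_\alpha=N-|I|$.

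**Lemma 1.** *For every fixed $u\in[-1,1]^N$ and $\theta\in\mathbb R^d$,*
$$\mathbb E\{|G(u)|\mathbf 1_{\mathcal R}\}\le3\sigma+C\Big(n_\alpha+\frac k\alpha+N^{-2}\sum_i|\theta'x_i|\Big),$$
*where $\sigma^2=\sum_ie_iq_i(u_i\mathbf 1\{i\in I\}/q_i-\theta'x_i)^2$. For $\theta=0$, we have $\sigma^2\le\sum_{i\in I}w_i$.*

*Proof.* We use entropy inequalities of the kind found in [23,24]. Fix a regular cell $\mathcal C$. On it, the $r_i=\mathbb E_QD_i$ are constants. Put
$$\kappa=1+\log\{1/P_\beta(\mathcal C)\}.$$
By (8), $Q\le\exp(\kappa)P_\beta$. Since there are at most $\exp(k)$ cells, the value of $\kappa$ at the observed cell satisfies
$$\mathbb E\kappa\le k+1,\qquad P(\kappa>2k+1)\le\exp(-k).\tag{9}$$

Let $h_i^2=(\sqrt{r_i}-\sqrt{q_i})^2+(\sqrt{1-r_i}-\sqrt{1-q_i})^2$. Squared Hellinger distance is bounded by Kullback–Leibler divergence, which is superadditive when its second argument is a product measure. Hence
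$$\sum_ih_i^2\le\mathrm{KL}(Q\,\|\,P_\beta)\le\kappa.\tag{10}$$
Let $J=\{i\in I:r_i\ge q_i/4\}$. For $i\in I\setminus J$ we have $h_i^2\ge\alpha/4$, so $|I\setminus J|\le4\kappa/\alpha$.

For $i\in J$, set $b_i=u_i(1/r_i-1/q_i)$. Define
$$H=\sum_i(D_i-q_i)\Big(\frac{u_i\mathbf 1\{i\in I\}}{q_i}-\theta'x_i\Big),\qquad M=\sum_{i\in J}b_i(D_i-q_i).$$
Then $G(u)=(H-\mathbb E_QH)+(M-\mathbb E_QM)+B_1+B_2$, where
$$B_1=\sum_i(D_i-r_i)\theta'x_i,\qquad B_2=\sum_{i\notin J}\Big(\frac{D_i}{r_i}-1\Big)u_i-\sum_{i\in I\setminus J}\frac{(D_i-r_i)u_i}{q_i}.$$

*The terms $B_1$ and $B_2$.* The term $B_1$ is the average of $\ell_Z(\theta)-\ell_{\tilde z}(\theta)$ over $\tilde z\in\mathcal C$. By (4),
$$|B_1|\le\frac{N+\sum_i|\theta'x_i|}{2N^2}.$$
Next, $\mathbb E_Q|D_i/r_i-1|\le2$ for all $i$, and $\mathbb E_Q|D_i-r_i|/q_i\le1/2$ on $I\setminus J$. Hence $\mathbb E_Q|B_2|\le2n_\alpha+10\kappa/\alpha$.

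*The term $M$.* For $i\in J$ we have $|b_i|\le3/\alpha$ and $s_i:=(q_i/r_i)^{1/2}\le2$. Therefore
$$q_ib_i^2\le(\sqrt{r_i}-\sqrt{q_i})^2\,\frac{s_i^2(1+s_i)^2}{q_i^2}\le\frac{36h_i^2}{\alpha^2}.$$
For $|t|\le1$, we have $\log\mathbb E_\beta\exp\{t(D_i-q_i)\}\le q_it^2$. By independence and (10), $\mathbb E_\beta\exp(\pm\alpha M/3)\le\exp(4\kappa)$. Jensen's inequality and $Q\le\exp(\kappa)P_\beta$ now give
$$\frac\alpha3\,\mathbb E_Q|M|\le\log\mathbb E_Q\exp(\alpha|M|/3)\le5\kappa+\log2\le6\kappa.$$
Thus $\mathbb E_Q|M-\mathbb E_QM|\le36\kappa/\alpha$.

*The term $H$.* The coefficients of $H$ do not depend on the cell, and $\mathbb E_\beta H^2=\sigma^2$. By the Cauchy–Schwarz inequality and (8),
$$\sum_{\mathcal C\text{ regular}}P_\beta(\mathcal C)\,\mathbb E_Q|H-\mathbb E_QH|\le\Big\{\sum_{\mathcal C\text{ regular}}P_\beta(\mathcal C)\,\mathbb E_QH^2\Big\}^{1/2}\le\exp\{1/(2N)\}\,\sigma.$$

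Finally, average the other three bounds over regular cells using (9), and return from $Q$ to $P_\beta$ using (8). The coefficient of $\sigma$ is $\exp\{3/(2N)\}\le3$. ∎

### A.3 Proof of Theorem 2

Replace the unobserved $Y_i(0)$ of each treated participant by an independent draw from the distribution of $Y$ given $X=X_i$ and $Z=0$. This changes neither the data nor $\tau$. We may therefore assume that $y_i=Y_i(0)\in[0,1]$ is independent of $Z_i$ given $X_i$.

Conditionally on all $(X_i,y_i)$, Lemma 1 with $\theta=0$ gives
$$\mathbb E\big[\{|G(y)|+|G(\mathbf 1)|\}\mathbf 1_{\mathcal R}\big]\le CR(q),\tag{11}$$
where $q=(q_1,\dots,q_N)$. By Jensen's inequality, $\mathbb ER(q)\le N\rho_k$.

Let $\widehat\mu\in[0,1]$ be the weighted control mean in (5). It satisfies
$$\widehat\mu\{N_1+G(\mathbf 1)\}=\sum_iZ_iy_i+G(y).\tag{12}$$
Consequently, with $S=\sum_iZ_i(Y_i-y_i-\tau)$,
$$N_1|\widehat\tau-\tau|\le|S|+|G(y)|+|G(\mathbf 1)|.\tag{13}$$
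Given $Z_1,\dots,Z_N$, the sum $S$ has mean zero and variance at most $N_1$.

*Risk.* For every $\alpha$, we have $p\le P(q<\alpha)+\mathbb E(w\mathbf 1\{q\ge\alpha\})$. It follows that
$$(p/N)^{1/2}\le\rho_1\le\rho_k.\tag{14}$$
Hence $P(N_1<Np/2)\le2(Np)^{-1/2}\le2\rho_k/p$. Also $P(\mathcal R^c)\le1/N\le\rho_k$. On these two events we use $|\widehat\tau-\tau|\le2$. Outside them, (11), (13) and (14) bound the contribution to the risk by $C\rho_k/p$. Together with (2), this proves (6).

*Stability of $R$.* On a regular cell we claim that
$$R(r)\le C(1+\kappa/k)R(q),\qquad R(q)\le C(1+\kappa/k)R(r).\tag{15}$$
Fix $\alpha$ and let $n'=N-|J|\le n_\alpha+4\kappa/\alpha$. Evaluate the expression defining $R(r)$ at $\alpha/4$. At most $n'$ indices have $r_i<\alpha/4$.

For $i\in J$, the inequality $1-r_i\le2e_i+2h_i^2$ gives $(1-r_i)/r_i\le8w_i+8h_i^2/\alpha$. Every other index with $r_i\ge\alpha/4$ contributes at most $4/\alpha$ to the sum. Thus
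$$R(r)\le n'+\Big(8\sum_{i\in I}w_i+\frac{8\kappa+4n'}\alpha\Big)^{1/2}+\frac{4k}\alpha\le C\Big\{n_\alpha+\Big(\sum_{i\in I}w_i\Big)^{1/2}+\frac{k+\kappa}\alpha\Big\}.$$
Taking the infimum over $\alpha$ proves the first inequality in (15). The argument used only (10), which is symmetric in $r$ and $q$, so it also proves the second.

*Coverage and length.* If $\delta<4/N$, the half-width is at least 2 for large $C_0$, because $R(r)\ge2k$. Suppose $\delta\ge4/N$. Each of the following events has probability at most $\delta/4$:

- $\mathcal R^c$;
- $\kappa>2k+1$, by (9);
- $|S|>2(N_1/\delta)^{1/2}$, by Chebyshev's inequality;
- $\mathcal R$ occurs and $|G(y)|+|G(\mathbf 1)|>CR(q)/\delta$, by (11) and Markov's inequality.

Outside these events, (13) and (15) give coverage. By (9) and (15), $\mathbb E\{R(r)\mathbf 1_{\mathcal R}\}\le CN\rho_k$. The length bound then follows exactly as the risk bound did.

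*Unbounded outcomes.* Since $\mathbb E_Q(D_i\widehat w_i)\le\mathbb E_QZ_i$, (8) gives
$$\mathbb E\{|G(u)|\mathbf 1_{\mathcal R}\}\le C\sum_ie_i|u_i|$$
for every real vector $u$. Apply this to $y_i\mathbf 1\{|y_i|>K\}$, and apply Lemma 1 to $y_i\mathbf 1\{|y_i|\le K\}/K$. For a fixed distribution $\rho_k\to0$, and $\mathbb E(e|y|)=\mathbb E(Dw|Y|)<\infty$. Letting $N\to\infty$ and then $K\to\infty$ shows that $G(y)$ and $G(\mathbf 1)$ are $o_P(N)$. Consistency follows from (12). ∎

### A.4 Proof of Theorem 3

Construct $y_i$ as in Appendix A.3, with $V$ in place of $X$. Put $\mu=\mathbb E\{Y(0)\mid Z=1\}$, $f_i=m(V_i)-\mu$ and $\xi_i=y_i-m(V_i)$. The logistic model is correct for large $N$, and $\mathbb Ew<\infty$ because $\gamma>1$. With $\alpha=(k/N)^{1/(1+\gamma)}\to0$,
$$\mathbb En_\alpha+k/\alpha=O\{N(k/N)^{\gamma/(1+\gamma)}\}=o(N^{1/2}).\tag{16}$$

The function $(m-\mu)/q$ belongs to $L^2(eq\,dP_V)$. Given $\eta>0$, it can be approximated within $\eta$ in that space by a fixed finite combination $\theta'X$. Lemma 1 with this $\theta$ gives
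$$\limsup_N N^{-1/2}\,\mathbb E\{|G(f)|\mathbf 1_{\mathcal R}\}\le3\eta.$$
Hence $G(f)=o_P(N^{1/2})$.

Next,
$$G(\xi)-\sum_i(D_i/q_i-1)\xi_i=\sum_iD_i(1/r_i-1/q_i)\xi_i.$$
We bound the expected absolute value of this sum on $\mathcal R$, given the covariates, in three parts.

- Indices outside $I$ contribute at most $Cn_\alpha$, since $\mathbb E_Q(D_i/r_i)\le1$ and $\mathbb E(D_i/q_i)=1$.
- Indices in $I\setminus J$ contribute at most $Ck/\alpha$, since there $|1/r_i-1/q_i|\le1/r_i$.
- For indices in $J$, note that the $\xi_i$ are independent and centered given all covariates and treatments. Moreover,
$$\mathbb E_Q\sum_{i\in J}D_i\Big(\frac1{r_i}-\frac1{q_i}\Big)^2\le\sum_{i\in J}\frac{h_i^2(1+s_i)^2}{q_i^2}\le\frac{9\kappa}{\alpha^2}.$$
So these indices contribute at most $Ck^{1/2}/\alpha$.

By (16), the sum is $o_P(N^{1/2})$. Equation (12) now yields
$$(\widehat\mu-\mu)\{N_1+G(\mathbf 1)\}=\sum_iZ_if_i+\sum_iD_iw_i\xi_i+o_P(N^{1/2}).$$
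The summands are centered with finite variance, and $N_1+G(\mathbf 1)=Np+o_P(N)$. Subtracting this expansion from the usual one for the treated mean completes the proof. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Part (a).* Start from binary outcomes with conditional mean $1/2$ in both groups. Raise the control mean by $\Delta(X)/4$, where $0\le\Delta\le1$ and $N\mathbb E(q\Delta^2)\le1$. The two samples have Kullback–Leibler divergence at most $1/4$, and their ATTs differ by $\mathbb E(e\Delta)/(4p)$. Le Cam's two-point bound gives risk at least $c\,\mathbb E(e\Delta)/p$. Shifting the treated mean instead gives risk at least $c\min\{1,(Np)^{-1/2}\}$.

These bounds prove the claim when $Np\le1$, and also when $N\mathbb Eq\le1$ (take $\Delta=1$). Otherwise, by continuity there is $s>0$ for which $\Delta=\min(1,sw)$ satisfies $N\mathbb E(q\Delta^2)=1$.

Let $a=\mathbb E(e\Delta)$ and $\alpha=\min\{1/2,s/(1+s)\}$. Since $e\ge q\Delta/s$, we have $a\ge1/(Ns)$. On $\{q<\alpha\}$ we have $\Delta=1$ and $e>1/2$, so $P(q<\alpha)\le2a$. On $\{q\ge\alpha\}$ we have $w\le\max(1,1/s)$, so $w=e+ew\le2e+e\Delta/s$. Hence
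$$\mathbb E(w\mathbf 1\{q\ge\alpha\})\le2p+Na^2.$$
Finally, $1/(N\alpha)\le2/N+a$. Thus $\rho_1\le4a+4(p/N)^{1/2}$, which proves (a).

*Part (b).* The upper bound follows from Theorem 2, and the lower bound $c\bar\rho$ from part (a). It remains to prove the lower bound involving $t$.

*Two priors.* Let $L=\lceil\log_2(16d)\rceil$. Interpolate at the $L+1$ extreme points of the degree-$L$ Chebyshev polynomial of $[1,L^2]$. This gives a signed measure $\lambda$ on that interval with $\int\phi\,d\lambda=\phi(0)$ for every polynomial $\phi$ of degree at most $L$.

The masses of $\lambda$ alternate in sign. Its total absolute mass therefore equals the absolute value of the Chebyshev polynomial at 0, which is
$$\cosh\Big(L\log\frac{L+1}{L-1}\Big)<5.$$
Normalize $\delta_0+\lambda^-$ and $\lambda^+$, whose common mass is at most 3, to obtain probability measures $\nu_0$ and $\nu_1$. Their first $L$ moments agree, $\nu_0(\{0\})\ge1/3$, and $\nu_1$ is supported on $[1,L^2]$.

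*The distributions.* Put
$$b=\frac1{60L},\quad s=(d-1)b,\quad t=t_s(F),\quad\alpha=\min\Big(\frac12,\frac{2s}{Nt}\Big),\quad A=\frac{b(1-\alpha)}\alpha.$$
Then $2s/N\le t\le2$ and $t/2\le s/(N\alpha)\le t$. It follows that $Nt/4\le(d-1)A\le Nt$. If $\alpha<1/2$, the definition of $t$ also gives $F(\alpha)\ge t/2$.

Let $X$ indicate one of $d$ strata. Draw $\zeta_1,\dots,\zeta_{d-1}$ independently from $\nu_0$, or independently from $\nu_1$. Define a distribution by normalizing the following masses.

| Stratum | $Z=1,\ Y=0$ | $Z=0,\ Y=0$ | $Z=0,\ Y=1$ |
|---|---|---|---|
| $0$ | $8N$ | $8N$ | $0$ |
| $j=1,\dots,d-1$ | $A$ | $b$ | $5b\zeta_j$ |

The model is saturated, so Assumption 2 holds. The control mass outside stratum 0 is at most $dL/10\le N$, so $p\ge1/4$. Every stratum has $q\ge\alpha$. The strata with $q<1/2$ have total probability at most $2(d-1)A/(16N)\le t/8$. The distribution therefore belongs to $\mathcal P(d,F)$.

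Its ATT is
$$\tau=-\frac{\Gamma}{d-1}\sum_{j=1}^{d-1}\frac{5\zeta_j}{1+5\zeta_j},\qquad\Gamma=\frac{(d-1)A}{8N+(d-1)A}\ge\frac t{40}.$$
The mean of $5\zeta/(1+5\zeta)$ is at most $2/3$ under $\nu_0$ and at least $5/6$ under $\nu_1$. So the two prior means of $\tau$ differ by at least $\Gamma/6$.

*Indistinguishability.* Suppose first that we observe independent Poisson counts with the tabulated means. Only the last column depends on the prior, and its means are at most $L/12$. Expand each Poisson probability in powers of its mean. Terms of degree at most $L$ cancel between the two priors. The two mixtures in one stratum are thus within total variation
$$\sum_{n>L}\frac{(L/6)^n}{n!}\le2^{-L}.$$
Over all strata the distance is at most $1/16$.

We may clip any estimator to $[-\Gamma,0]$. Its expectations under the two mixtures then differ by at most $\Gamma/16$. One of its two Bayes risks is therefore at least $(1/6-1/16)\Gamma/2$.

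The total count is at least $N$ with probability at least $1-\exp(-9N)$. On that event, $N$ randomly selected observations form an independent sample from the normalized distribution. The minimax risk for a sample of size $N$ is consequently at least
$$\{5/96-\exp(-9)\}\,\Gamma\ge ct.$$
Since $s\ge cd/\log(2d)$, we have $t\ge c\,t_{d/\log(2d)}(F)$. ∎

*Corollary 1.* Here constants may depend on $\gamma$. Optimizing over $\alpha$ gives $t_s(F)\asymp(s/N)^{\gamma/(1+\gamma)}$ for $s\le6N$. Integrating the tail bound shows that $\mathbb E(w\mathbf 1\{q\ge\alpha\})$ is $O(1)$ for $\gamma>1$, $O\{\log(1/\alpha)\}$ for $\gamma=1$, and $O(\alpha^{\gamma-1})$ for $\gamma<1$.

Take $\alpha\asymp N^{-1/(1+\gamma)}$ in (1). In the three cases, $\bar\rho$ is bounded by a multiple of $N^{-1/2}$, $(\log N/N)^{1/2}$ and $N^{-\gamma/(1+\gamma)}$, respectively. Also $\bar\rho\ge N^{-1/2}/2$ by (14). Theorem 4(b) gives the claims. ∎

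### A.6 Proof of Proposition 1

Form $s=d/2$ blocks, each with its own pair of coordinates of $X$. Within a block there are three types of participants, whose pairs equal $(1,1)$, $(1,0)$ and $(1,-K)$. All their other coordinates are zero. Each of the $3s$ types has probability $1/(3s)$.

The coefficients of every block are $(0,K^{-1/2})$, with $K\ge1$. Both potential outcomes equal 1 for the first type and 0 otherwise. Then $e\le3/4$, $p\ge1/3$ and $\tau=0$.

Fix $N$ and let $K\to\infty$. In the limit, the first two types are treated with probability $1/2$ and the third is never treated. Let $\mathcal E$ be the event that no participant of the third type is treated and that the other $5s$ counts, by type and treatment, are within 10% of their limiting means. By Chernoff's bound, the limiting probability of $\mathcal E^c$ is at most $10s\exp(-cN/s)$.

Fix counts in $\mathcal E$ and consider one block, with coefficients $(a,b)$. The first two types contribute a strictly concave log-likelihood with compact upper level sets. The third adds a positive multiple of $-\log\{1+\exp(a-Kb)\}$. This term is nonpositive, tends to 0 for $b>0$, and tends to $-\infty$ for $b<0$. The MLE therefore converges to the maximizer of the two-type likelihood subject to $b\ge0$. The score equation for $b$ shows that the fitted PS of the third type is at most $N/K$, so its weight vanishes.

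The constrained maximizer fits the two treated fractions separately if the first is at least the second, and pools them otherwise. All limiting fitted PSs are at most $0.55$, so trimming and truncation have no effect.

Among the first two types in block $j$, let $n_{zj}$ and $\bar y_{zj}$ be the size and mean outcome of treatment group $z$. In both cases the control weights sum to $n_{1j}$. The weighted control mean is $\bar y_{1j}$ without pooling and $\bar y_{0j}$ with pooling. Pooling occurs exactly when $\bar y_{0j}>\bar y_{1j}$. On $\mathcal E$, the absolute error thus converges to
$$U=N_1^{-1}\sum_{j=1}^sn_{1j}(\bar y_{0j}-\bar y_{1j})_+\in[0,1].$$

Condition on group sizes $n_{zj}$ that are all within 10% of $N/(3s)$, an event that contains $\mathcal E$. Under the limiting distribution, each $\bar y_{0j}-\bar y_{1j}$ is a weighted sum of independent random signs with variance at least $cs/N$. By symmetry and Khintchine's inequality, its positive part has mean at least $c(s/N)^{1/2}$. Hence
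$$\mathbb E(U\mathbf 1_{\mathcal E})\ge c(s/N)^{1/2}-20s\exp(-cN/s),$$
which is at least a constant multiple of $(d/N)^{1/2}$ when $N\ge Cd\log(2d)$. There are finitely many configurations of counts, so the bound also holds, with a smaller constant, for all sufficiently large finite $K$. ∎
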